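# Parallel Integer Sort: An Elementary Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel integer sort is usually implemented by distributing records on their most significant digit (MSD) and recursing. For $n$ keys from a range of size $r=\Omega(n)$, Dong, Dhulipala, Gu and Sun showed that this scheme achieves $O(n\sqrt{\log r})$ work with low span. Their proof imports a general randomized integer sort and a comparison sort of optimal work and span.

We give a self-contained proof that needs neither. Stopping the recursion at the cube of the radix lets us estimate bucket sizes from a sample small enough to be counted by brute force. In the same model (binary forking with test-and-set), we obtain an unstable MSD sort with $O(n\sqrt{\log r})$ work and $O(\sqrt{\log r}\log n)$ span with high probability. We also recover their bounds for stable MSD sort and, under their convention of constant-time hashing, for DovetailSort.

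## 1 Introduction

The ***integer sort*** problem asks to order $n$ records by keys in $\{0,\dots,r-1\}$. Most parallel implementations follow the MSD framework: they split the records into buckets by the leading digit, recurse on the buckets, and finish small buckets by comparisons. Asymptotically faster PRAM algorithms exist outside this framework [2], but they do not explain its performance.

Dong, Dhulipala, Gu and Sun [4] supplied such an explanation. Their main result is that, for $r=\Omega(n)$, MSD sorting takes $O(n\sqrt{\log r})$ work. It comes in three forms:

- an unstable sort with $O(\log r+\sqrt{\log r}\log n)$ span, where work and span hold with high probability [4, Thm. 4.1];
- a stable sort with $O(2^{\sqrt{\log r}}\sqrt{\log r})$ span [4, Thm. 4.4];
- their stable algorithm DovetailSort (DTSort), with $\tilde O(2^{\sqrt{\log r}})$ span [4, Thm. 4.5].

***Challenges.*** Adding up the costs of the recursion is easy. The hard part is to distribute records in linear work and logarithmic span. For this, [4] cites the integer sort of Rajasekaran and Reif [8] and a span bound of Blelloch et al. [3]. That route estimates bucket sizes by sorting a sample, so it rests on a comparison sort of logarithmic span. For the base cases, [4] cites another such sort, due to Goodrich and Jacob [5].

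***Our Contributions.*** We prove all three forms, in the same framework and model, without these results. The main observation is that *an MSD sort can choose to distribute only when records far outnumber buckets*. With radix $b$, we stop the recursion at size $b^3$, which changes the cost of the base cases by a constant factor. A call on $m>b^3$ records can then estimate its bucket sizes from only $m/b$ samples. Each of the $b$ buckets can afford to read this entire sample, so the sample is never sorted.

The remaining tools are prefix sums, ordinary mergesort, and one tail inequality with a two-line proof. The simplification is mainly in the first form. For the stable forms, the argument of [4] is already elementary once its base-case sort is replaced. We include them, with a shorter cost analysis of DTSort. The accounting by levels is from [4], and random placement is from [8]; Sec. 2.5 gives details. We do not treat the additional bounds in [4] for special input distributions.

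## 2 Preliminaries

**2.1 Notations.** Logarithms are binary, and $[r]=\{0,\dots,r-1\}$. Throughout, $n,r\ge2$ and, as in [4], $r=\Omega(n)$. A bound $O(f)$ holds *with high probability* (*whp*) if, for every $c\ge1$, the bound $O(cf)$ holds with probability at least $1-n^{-c}$. The notation $\tilde O$ hides factors polylogarithmic in $nr$. We write $m$ for the size of a subproblem, and set
$$\gamma=\lceil\sqrt{\log r}\,\rceil,\qquad b=2^\gamma,\qquad L=\lceil3\log n\rceil .$$
A key consists of $\gamma$ digits in base $b$. Since $\log n=O(\gamma^2)$,
$$\log^k n=O(b)\quad\text{for every fixed }k.\tag{1}$$

**2.2 Computational Model.** Like [4], we use the binary-forking model [3]. Threads share memory, fork in two, and join. ***Work*** counts all instructions, and ***span*** counts those on a longest chain of dependences. Records and indices occupy $O(1)$ words. Word operations and uniform random draws take unit time. The interleaving of threads may depend on the past, but not on future draws.

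The model of [3] includes *test-and-set*, which atomically sets a bit and returns its old value. The distribution step of [3] uses this instruction, and we need it only for Thm. 4.1. Parallel loops, sums and prefix sums take linear work and logarithmic span, using a balanced binary tree.

**2.3 MSD Sort.** Alg. 1 is the framework studied in [4]. It has a threshold $\theta$, and the first call has $d=\gamma$.

> **Algorithm 1:** MSD-Sort$(A,d)$
>
> 1. If $d=0$, return.
> 2. If $|A|\le\theta$, sort $A$ by comparisons and return (a *base case*).
> 3. *Distribute* $A$ into consecutive buckets $A_0,\dots,A_{b-1}$ by the $d$-th lowest digit.
> 4. For all $j\in[b]$ in parallel, call MSD-Sort$(A_j,d-1)$.

By induction on $d$, the output is sorted. The algorithm is ***stable***, meaning that equal keys keep their input order, if lines 2 and 3 are stable.

**2.4 Counting Sort.** The classic stable distribution [9] of $m\ge b$ records into $O(b)$ buckets cuts the input into $\lceil m/b\rceil$ blocks of at most $b$ records. One thread per block counts its records in each bucket. A prefix sum over the $O(m)$ counters, ordered by bucket and then by block, gives each thread its output offsets. Each thread then writes its records in order. The work is $O(m)$, and the span is $O(b+\log n)=O(b)$.

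**2.5 Comparison Sort and Sampling.** Our base cases use mergesort. To merge two lists of total length $m$, cut the output into pieces of length $\lceil\log m\rceil$. For each piece in parallel, find its starting points in the two lists by binary search, and merge it sequentially, breaking ties in favor of the first list (cf. [1]). This takes $O(m)$ work and $O(\log m)$ span. Hence mergesort is stable and takes $O(m\log m)$ work and $O(\log^2m)$ span. Any other sort with these properties would serve.

Rajasekaran and Reif [8] distribute records by sorting a sample, allocating oversized buckets, and placing records in random slots. The semisorts of Gu et al. [6] and of Hutton and Melrod [7] follow this plan and also sort their samples. We keep the placement step of this line of work, in which each thread handles $\Theta(\log n)$ records (see [7, Sec. 2.4]). From the sample sort of [3] we take the use of test-and-set with restarts. That algorithm also applies brute force to a small sample, to choose pivots.

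We use one standard Chernoff-type bound. Suppose that each of $t$ trials succeeds with probability at least $p$, whatever the earlier outcomes. Then the number $X$ of successes satisfies
$$\Pr[X\le pt/2-L]\le2^{-L}\le n^{-3}.\tag{2}$$
Indeed, conditioning on one trial at a time gives $\mathbb E[2^{-X}]\le(1-p/2)^t\le2^{-pt/2}$, and (2) is Markov's inequality for $2^{-X}$.

## 3 The Scatter Algorithm

Scatter implements line 3 of Alg. 1 for an array $A$ of $m>b^3$ records. It repeats the following ***attempt***, with fresh randomness, until one succeeds.

**Step 1: Sampling.** Draw $t=\lceil m/b\rceil$ records independently and uniformly from $A$. For each $j\in[b]$ in parallel, compute the number $s_j$ of samples with digit $j$ by a separate parallel sum over the whole sample.

**Step 2: Allocating.** Using a prefix sum, lay out consecutive regions $R_0,\dots,R_{b-1}$, where $R_j$ has $4b(s_j+L)$ slots. Clear a flag in every slot.

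**Step 3: Throwing.** Cut $A$ into $\lceil m/L\rceil$ groups of at most $L$ records. One thread per group places its records one after another. A ***throw*** for a record with digit $j$ draws a uniform slot of $R_j$ and applies test-and-set to its flag. If the flag was clear, the record wins the slot and is copied there. Otherwise the thread throws again. A thread stops when its group is placed or when it has made $8L$ throws in total.

**Step 4: Packing.** Number the occupied slots from left to right by a prefix sum. If there are $m$ of them, copy their records back to $A$ in this order. Otherwise the attempt fails and $A$ is unchanged.

After a successful attempt, $A$ is ordered by digit. Randomness therefore affects the cost of the sort but not its correctness.

## 4 The Cost of Parallel MSD Sort

The three theorems below carry the same numbers as their counterparts in [4].

### 4.1 The Analysis of the General Framework

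**Theorem 4.1.** *For $r=\Omega(n)$, in the binary-forking model with test-and-set, there is an unstable instance of Alg. 1 with $O(n\sqrt{\log r})$ work and $O(\sqrt{\log r}\log n)$ span whp.*

This implies the span bound stated in [4]. The instance uses $\theta=b^3$, mergesort in line 2, and Scatter in line 3. We first analyze one attempt and then add up the recursion.

**Lemma 4.2.** *For $b^3<m\le n$, an attempt always takes $O(m)$ work and $O(\log n)$ span. Whatever happened before it, it fails with probability at most $n^{-2}$.*

*Proof.* Step 1 takes $O(bt)=O(m)$ work. The regions have $4bt+4b^2L=O(m)$ slots in total, since $L=O(b)$ by (1). This bounds the work of Steps 2 and 4. Step 3 makes at most $8L\lceil m/L\rceil=O(m)$ throws, at most $8L$ per thread. Every step has $O(\log n)$ span. To bound the failure probability, we apply (2) twice.

*The regions are large enough.* Let $m_j$ records have digit $j$. Take $p=m_j/m$ in (2), so that $pt\ge m_j/b$. Except with probability $n^{-3}$, we get $s_j+L>m_j/(2b)$, that is, $|R_j|>2m_j$.

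*The threads finish.* Fix a sample for which $|R_j|>2m_j$ for all $j$. No region is ever more than half full, so each throw succeeds with probability at least $1/2$, given the past (see the note on asynchrony below). Consider the $8L$ throws allowed to one thread, and count unused throws as successes. By (2) with $p=1/2$, more than $2L-L=L$ of them succeed, except with probability $n^{-3}$. In that case the thread places its whole group.

There are $b+\lceil m/L\rceil\le n$ regions and threads together, so a union bound completes the proof. ∎

*Note on asynchrony.* The bound $1/2$ holds even if other threads run between a throw's draw and its test. Condition on the execution before the draw. List the slots of $R_j$ drawn by all other throws, past and future, in order of time, and extend the list by dummy draws. Future entries are fresh uniform slots, whichever threads draw them, so the list is independent of our slot. At the time of our test, each slot listed so far has been won, or is about to be tested, by another record. Each record accounts for at most one such slot. Our throw can therefore fail only if its slot is among the first $m_j$ distinct entries of the list. This has probability at most $m_j/|R_j|\le1/2$.

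The next lemma is the accounting argument of [4], with mergesort in the base cases.

**Lemma 4.3.** *Let $b\le\theta\le b^{O(1)}$ and $D\ge\log n$. Suppose that each call that distributes $m$ records takes $O(m)$ work and $O(D)$ span outside its recursive calls. Then the whole sort takes $O(n\gamma)$ work and $O(\gamma D)$ span.*

*Proof.* Launching the $b\le m$ children of a call, including empty ones, fits within the assumed bounds. Each record takes part in at most $\gamma$ distributions, at cost $O(1)$ each, and in at most one base case, at cost $O(\log\theta)=O(\gamma)$. A chain of nested calls has at most $\gamma$ distributions and one base case. The base case has size at most $\min(\theta,n)$, so its span is $O(\log\theta\cdot\log n)=O(\gamma D)$. ∎

*Proof of Thm. 4.1.* The keys alone determine which calls distribute. On each level these calls have disjoint inputs of more than $b^3$ records, so there are at most $\gamma n/b^3\le n$ of them in all.

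Let $c\ge1$. By Lem. 4.2, the probability that some call needs more than $\lceil c\rceil$ attempts is at most $n\cdot n^{-2c}\le n^{-c}$. Otherwise, Lem. 4.3 applies with $D=\log n$ and all costs multiplied by $\lceil c\rceil$. The work is then $O(cn\gamma)$ and the span is $O(c\gamma\log n)$. ∎

***Stable MSD Sort.*** Using the counting sort of Sec. 2.4 in place of Scatter gives the second form.

**Theorem 4.4.** *Let $r=\Omega(n)$ and $\theta=b^\kappa$ for any constant $\kappa\ge1$. With counting sort and mergesort, Alg. 1 is deterministic and stable, and takes $O(n\sqrt{\log r})$ work and $O(2^{\sqrt{\log r}}\sqrt{\log r})$ span.*

*Proof.* Both subroutines are stable. Apply Lem. 4.3 with $D=b+\log n=O(b)$. ∎

### 4.2 The Analysis of DovetailSort

DTSort [4, Algs. 2 and 3] keeps frequent keys out of the recursion. It uses $\theta=b^2$ and replaces lines 3 and 4 of Alg. 1 with four steps.

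1. *Sampling.* Sort $\Theta(b\log n)$ sampled keys and keep every $\lceil\log n\rceil$-th one. A key kept more than once is *heavy*, and all other keys are *light*. Each digit value gets one bucket for its light keys, followed by one bucket for each of its heavy keys in increasing order. A hash table and an array map keys to buckets.
2. *Distributing.* Apply the counting sort of Sec. 2.4 to these buckets.
3. *Recursing.* Sort the light buckets recursively, in parallel.
4. *Dovetail merging.* For each digit value, binary search for its heavy keys in its light bucket, cutting that bucket into pieces. Call the pieces and the heavy buckets *runs*. Copy the light runs or the heavy runs, whichever hold fewer records, to a buffer. Shift the other runs to their sorted positions one at a time: heavy runs leftward from first to last, or light runs rightward from last to first. Then copy the buffered runs to their sorted positions.

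A shift is a parallel copy if the old and new positions are disjoint. Otherwise it reverses the run and then reverses the union of the two positions, which is at most twice as long.

**Theorem 4.5.** *Let $r=\Omega(n)$, and count hash table operations as constant time, as in [4]. For every outcome of the sampling, DTSort is a stable sort with $O(n\sqrt{\log r})$ work and $\tilde O(2^{\sqrt{\log r}})$ span.*

*Proof.* Equal keys enter the same bucket in input order, and the light buckets are sorted stably by induction. Step 4 puts the runs in key order and preserves the order within each. The order of the shifts ensures that only buffered or vacated cells are overwritten. So the output is stably sorted.

Consider a call on $m>b^2$ records. It has $O(b)$ heavy keys, and hence $O(b)$ buckets and runs. Step 2 takes $O(m)$ work and $O(b)$ span. Moving a run takes work linear in its length and $O(\log n)$ span, so all moves take $O(m)$ work and $O(b\log n)$ span.

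Everything else in the call (sorting the sample, building the tables, and locating the runs) takes $O(b\log^2n)$ operations. By (1), this is $O(b^2)=O(m)$. It is also a bound on the span of these operations, even if they run sequentially. Lem. 4.3 with $D=b\log^2n$ gives the theorem. ∎

## 5 Conclusion

For $r=\Omega(n)$, the $O(n\sqrt{\log r})$ work bound for parallel MSD sort and its three span bounds follow from elementary primitives. The base cases are small enough for ordinary mergesort. With threshold $b^3$, all other calls are large enough to count their samples directly. No comparison sort of logarithmic span is needed anywhere in the proof.
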